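# Classification with Reject Option: Distribution-free Error Rates When the Rejector Selects Its Own Calibration Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary conformal predictor becomes a classifier with reject option when only its singleton predictions are accepted. The known online formula for the resulting error rate assumes that every label is revealed. In practice, rejected objects are sent to an expert and accepted ones are rarely checked, so the predictor selects its own calibration data. We ask what remains of validity in this feedback loop.

For every distribution and every fixed feedback rule, the number of errors on the labelled examples stays close to its nominal value. The normalised deviations at sample sizes $2,4,\dots,2^K$ have expected sum at most $6\log^*K+C$, where $C$ is an absolute constant. The deviation tends to zero almost surely if accepted predictions are audited, and also if only rejections are labelled. Combining a rule of each kind can destroy convergence, and the iterated logarithm is then attained. As a consequence, we obtain the singleton error rate for arbitrary audit rates, without using any label of an accepted prediction in the estimate.

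## Highlights

- **Validity under self-selection:** The unmodified semi-online conformal predictor is approximately valid on the examples it selects, outside an expected $O(\log^* n)$ doublings of the sample size.
- **Sharpness:** Two feedback rules that are each valid can be invalid together, on order $\log^* n$ doublings.
- **Singleton error rate:** The known formula is extended to unequal audit rates. If only rejections are labelled, the uncorrected estimate tends to the significance level, whatever the true error rate.

## 1 Introduction

A classifier with reject option abstains on the objects it finds difficult (Chow, 1970). These objects are normally passed to a human, who determines their labels, while the accepted predictions go unchecked or are audited occasionally. In other applications the opposite happens, and an outcome is observed only when a prediction is acted upon. Either way, the data available for recalibration depend on the rejector's earlier decisions.

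Hallberg Szabadváry et al. (2025) study the rejector obtained from conformal prediction (CP) by accepting singleton prediction sets. Building on Linusson et al. (2016), they show that its online error probability at significance level $\varepsilon$ is $(\varepsilon-\mathbb P(E))/\mathbb P(S)$, where $E$ and $S$ denote an empty and a singleton prediction. After $e$ empty, $s$ singleton and $d$ double predictions, they estimate this by

$$
\hat\sigma^{\rm full}=\frac{(e+s+d)\varepsilon-e}{s}. \tag{1}
$$

Their argument needs the calibration examples to be exchangeable with the test example. This fails when labelling depends on rejection.

Our main contribution is a distribution-free analysis of this situation, with upper and lower bounds of matching order. The predictor is left unchanged and need not know how the labels are selected.

Earlier work on limited feedback either fixes the labelling schedule or changes the predictor. The weak teachers of Nouretdinov and Vovk (2006) follow a schedule that does not depend on the data. Bao et al. (2025), Sale and Ramdas (2025) and Zheng and Jin (2026) restore exchangeability under selection by restricting the calibration data or the permutations used. Prinster et al. (2024) reweight according to a known feedback mechanism, and Skalse et al. (2026) add label queries. Humbert et al. (2025) replace the calibration quantile by the gradient recursion of Gibbs and Candès (2021), updated at selected trials. That recursion is designed to give a pathwise error bound, even for adversarial data. None of these results describes the ordinary rank-based predictor when it is run on the labels it happens to receive.

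The closest mathematical work concerns sets that admit new points according to a current empirical quantile (Krieger et al., 2007; Alon et al., 2016; Janson, 2018). Feldheim and Feldheim (2018) prove convergence for one such admission rule under a general distribution. We borrow from them the view of the quantile as a random walk on the admitted points, and the idea that an interval of nonzero drift is a one-way barrier. Our bounds are uniform over distributions and feedback rules. At this level of generality barriers need not be permanent, which is the source of the iterated logarithm.

Sections 2 and 3 define the rejector and the feedback. Section 4 states the validity results, Section 5 derives the singleton error rate, and Section 6 gives an example. The longer proofs are in the appendices.

## 2 A Brief Description of the Conformal Rejector

Let $z_i=(x_i,y_i)$, $i\ge1$, be independent examples with distribution $Q$ on $\boldsymbol X\times\boldsymbol Y$, where $\boldsymbol Y=\{0,1\}$. Let $A(x,y)$ be a fixed nonconformity measure, fitted on separate data. Write $\alpha_i=A(x_i,y_i)$, and $\alpha=A(x,y)$ for a generic example $z=(x,y)$.

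We assume that $A(x,0)$ and $A(x,1)$ have distributions without atoms. This can always be arranged by attaching an independent uniform number to each object and using it to break ties.

Fix $\varepsilon\in(0,1)$. The first $m\ge0$ examples form the initial calibration set. At trial $n>m$, let $\mathcal C_n\subseteq\{1,\dots,n-1\}$ index the examples with known labels. The smoothed semi-online inductive conformal predictor (Vovk et al., 2022) outputs

$$
\Gamma_n=\left\{y\in\boldsymbol Y:\ \frac{|\{j\in\mathcal C_n:\alpha_j>A(x_n,y)\}|+\tau_n}{|\mathcal C_n|+1}>\varepsilon\right\}, \tag{2}
$$

where the $\tau_n$ are independent and uniform on $(0,1)$. A singleton is accepted, an empty set is a novelty rejection, and a double set is an ambiguity rejection. We put $\mathrm{err}_n=\mathbf 1\{y_n\notin\Gamma_n\}$.

## 3 Rejectors with Selective Feedback

A *feedback rule* is a measurable function $w(z,\Gamma)\in[0,1]$. After trial $n$, the label is revealed with probability $w(z_n,\Gamma_n)$, using fresh randomness. If it is revealed, we set $L_n=1$ and add the example to the calibration set. Otherwise $L_n=0$. The rule may depend on the object, the true label and the prediction, but it does not change over time.

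Two kinds of rule are of particular interest.

**Auditing rules** can label an example after an acceptance whenever they can label it after a rejection. Formally, if $w(z,\varnothing)>0$ or $w(z,\boldsymbol Y)>0$, then both $w(z,\{0\})$ and $w(z,\{1\})$ are positive. We also require all nonzero values of $w$ to be at least some $w_*>0$. Examples are labelling all rejections and a random fraction of the rest, labelling only accepted predictions, and labelling only the predictions $\{1\}$.

**Deferring rules** label only rejections, so that $w(z,\Gamma)=0$ when $|\Gamma|=1$.

A rule that depends only on $|\Gamma|$ is always of one of these two kinds.

## 4 Error Rate of the Labelled Predictions

Define

$$
\xi_n=L_n(\mathrm{err}_n-\varepsilon),\qquad R_n=\sum_{m<i\le n}\xi_i,\qquad \Delta_k=2^{-k}\max_{n\le2^k}|R_n|.
$$

Thus $R_n$ is the number of errors on labelled trials minus its nominal value, and $\Delta_k$ is the deviation from validity at sample size $2^k$. If $\Delta_k\to0$, then $R_n/n\to0$. The error frequency on the labelled trials then tends to $\varepsilon$, provided they form a non-vanishing fraction of all trials.

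Let $\log^*K$ be the number of times $\log_2$ must be applied to $K$ to reach a value at most 1. Throughout, $C$ denotes an absolute constant, which may change between occurrences. It does not depend on $Q$, $A$, $w$, $\varepsilon$ or $m$.

**Proposition 1.** *For every feedback rule and every $K\ge1$,*

$$
\mathbb E\sum_{k=1}^K\Delta_k\le 6\log^*K+C .
$$

In particular, the expected number of $k\le K$ with $\Delta_k>\eta$ is at most $(6\log^*K+C)/\eta$.

The idea is as follows. A surplus of errors pushes the conformal threshold up through the calibration scores. To recross these scores against the drift takes an exponentially long time. Until then, the same range of scores cannot contribute to another surplus.

For the two kinds of rule in Section 3, the deviations die out.

**Proposition 2.**

*(a) For an auditing rule, $\mathbb E\sum_{k\ge1}\Delta_k\le 6\log^*(1/w_*)+C$.*

*(b) For a deferring rule, $\Delta_k\to0$ almost surely.*

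*In both cases $R_n/n\to0$ almost surely.*

One might expect convergence for every rule. It can fail when some objects are handled by an auditing rule and the others by a deferring rule, as when two sites share a calibration set.

**Proposition 3.** *For every $\varepsilon\in(0,1)$ there are $Q$, $A$, a constant $c>0$ and a $\{0,1\}$-valued rule $w$ with the following properties. The rule depends only on the object and on $|\Gamma|$, and it is the sum of an auditing rule and a deferring rule. For every $m$, almost surely, $\liminf_n|\mathcal C_n|/n\ge c$ and*

$$
\liminf_{K\to\infty}\frac{|\{k\le K:\Delta_k\ge c\}|}{\log^*K}\ge c .
$$

*In particular, $R_n/n$ does not tend to zero, and the order $\log^*K$ in Proposition 1 cannot be improved.*

## 5 Error Rate of the Accepted Predictions under Feedback

Suppose that empty, singleton and double predictions are labelled with probabilities $w_E$, $w_S$ and $w_D$. Let $e_n$, $s_n$ and $d_n$ count these predictions up to trial $n$. Let $\sigma_n$ be the error frequency among all $s_n$ accepted predictions, labelled or not.

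Empty sets are always errors and double sets never are. Hence

$$
R_n=(1-\varepsilon)w_Ee_n+w_Ss_n(\sigma_n-\varepsilon)-\varepsilon w_Dd_n+V_n, \tag{3}
$$

where $V_n=\sum_{m<i\le n}(L_i-w(z_i,\Gamma_i))(\mathrm{err}_i-\varepsilon)$. When $w_S>0$, setting $R_n$ and $V_n$ to zero suggests the estimate

$$
\hat\sigma_n=\varepsilon+\frac{\varepsilon w_Dd_n-(1-\varepsilon)w_Ee_n}{w_Ss_n}. \tag{4}
$$

This reduces to (1) when the three probabilities are equal. Below, terms with $s_n=0$ are read as zero.

**Proposition 4.** *If $w_S>0$ and $w_*$ is the least nonzero value among $w_E,w_S,w_D$, then*

$$
\mathbb E\sum_{k\ge1}2^{-k}\max_{n\le2^k}s_n|\sigma_n-\hat\sigma_n|\le\frac{6\log^*(1/w_*)+C}{w_S}.
$$

*Hence $\sigma_n-\hat\sigma_n\to0$ almost surely on the event $\liminf_n s_n/n>0$. If instead $w_S=0$ and $w_E=w_D>0$, then $\hat\sigma_n^{\rm full}\to\varepsilon$ almost surely on that event.*

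*Proof.* The process $V_n$ is a martingale with increments in $[-1,1]$. Doob's inequality gives $\mathbb E\max_{n\le 2^k}|V_n|\le2\cdot2^{k/2}$, so that $V_n/n\to0$ almost surely.

If $w_S>0$, then (3) reads $w_Ss_n(\sigma_n-\hat\sigma_n)=R_n-V_n$ for $s_n>0$, and Proposition 2(a) applies. In the second case (3) reads $w_Es_n(\varepsilon-\hat\sigma_n^{\rm full})=R_n-V_n$, and Proposition 2(b) applies. ∎

**Remark 1.** Suppose that all rejections are labelled. Then (4) becomes $\hat\sigma_n-\varepsilon=(\hat\sigma^{\rm full}_n-\varepsilon)/w_S$. With a 10% audit, the error rate is asymptotically ten times as far from $\varepsilon$ as (1) indicates. With no audit, the limit of (1) carries no information about the error rate.

If only accepted predictions are labelled, then $\hat\sigma_n=\varepsilon$, so the significance level becomes the error rate of the classifier itself. The condition on $s_n/n$ cannot be dropped. If the labels are fair coins independent of the objects, accepted predictions err half the time, and Proposition 4 forces $s_n/n\to0$ for $\varepsilon\ne1/2$.

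The condition does hold with high probability when the target is attainable in the following sense. For a fixed threshold $t$, put

$$
\Gamma^t(x)=\{y:A(x,y)\le t\},\qquad S(t)=\mathbb P(|\Gamma^t(x)|=1),\qquad \sigma(t)=\mathbb P\big(\alpha>t\ \big|\ |\Gamma^t(x)|=1\big).
$$

**Proposition 5.** *Let $w_E=w_D=0<w_S$, and let $A(x,0)\ne A(x,1)$ almost surely. Suppose that $t_1<t_2$ lie in the support of $\alpha$, that $S>0$ on $[t_1,t_2]$, and that*

$$
\sigma(t_1)>\varepsilon>\sigma(t_2),\qquad \mathbb P(\alpha>t_1)>\varepsilon>\mathbb P(\alpha>t_2).
$$

*Then, outside an event whose probability is exponentially small in $m$, we have $\liminf_n s_n/n>0$ and $\sigma_n\to\varepsilon$.*

## 6 A Numerical Example

Let $x$ be uniform on $[0,1]$, let $\mathbb P(y=1\mid x)=x$, and take $A(x,0)=x$ and $A(x,1)=1-x$. For $t\in[1/2,1)$ there are no empty sets, $S(t)=2(1-t)$ and $\sigma(t)=(1-t)/2$.

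Take $\varepsilon=0.04$. Table 1 gives the rates at the threshold $t\in[1/2,1)$ that balances (3), that is, where $w_SS(t)(\sigma(t)-\varepsilon)=\varepsilon w_D(1-S(t))$. The entries are calculated from this equation and are not simulation results.

| Labels received | Reject rate | Error rate | Estimate (1) | Estimate (4) |
|---|---|---|---|---|
| All | 0.600 | 0.100 | 0.100 | 0.100 |
| Rejections and a 10% audit | 0.265 | 0.184 | 0.054 | 0.184 |
| Rejections only | 0 | 0.250 | 0.040 | undefined |
| Accepted predictions only | 0.840 | 0.040 | 0.250 | 0.040 |

*Table 1: One predictor and one significance level under four feedback rules.*

Proposition 5 applies to the last row, with $t_1=0.5$ and $t_2=0.95$.

## 7 Conclusions

A conformal rejector that selects its own calibration data retains a distribution-free form of validity on the examples it selects. In the worst case, the number of doublings of the sample size at which this fails has exact order $\log^*n$. When feedback depends only on the size of the prediction set, validity holds almost surely in the limit. If accepted predictions are audited at a positive rate, (4) then replaces (1).

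We have not optimised $C$, and the value given by the proofs is too large for numerical confidence bounds. We have also kept the nonconformity measure fixed. Retraining it on the selected examples is not covered, nor are Mondrian predictors with several interacting thresholds.

## Appendix A More Details on the Conformal Threshold

### A.1 Threshold and drift

Let $F(t)=\frac12\sum_y\mathbb P(A(x,y)\le t)$. Replacing $A$ by $F\circ A$ almost surely preserves all comparisons between scores of different examples. We may therefore assume that the scores lie in $(0,1)$ and that, for every interval $J\subseteq[0,1]$ of length $|J|$,

$$
\mathbb P(A(x,0)\in J)+\mathbb P(A(x,1)\in J)=2|J|. \tag{5}
$$

Put $r_n=\lfloor\varepsilon(|\mathcal C_n|+1)-\tau_n\rfloor+1$. Let $q_n$ be the $r_n$th largest calibration score, with $q_n=1$ if $r_n=0$ and $q_n=0$ if $r_n=|\mathcal C_n|+1$. On the original scale these two extreme values are $\pm\infty$. By (2), almost surely $\Gamma_n=\Gamma^{q_n}(x_n)$ and

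$$
G_n:=|\{j\in\mathcal C_n:\alpha_j>q_n\}|-\varepsilon|\mathcal C_n|\in(\varepsilon-2,\varepsilon). \tag{6}
$$

Let $\mathcal F_n$ be generated by $\tau_n$ and everything before trial $n$. Then $\mathbb E[\xi_n\mid\mathcal F_n]=h(q_n)$, where the *drift* is

$$
h(t)=\mathbb E\big[w(z,\Gamma^t(x))(\mathbf 1\{\alpha>t\}-\varepsilon)\big].
$$

The integrand lies in $[-\varepsilon,1-\varepsilon]$ and changes only when $t$ passes a score of $x$. By (5), $|h(t)-h(t')|\le2|t-t'|$.

We use the following consequence of Hoeffding's lemma and Ville's inequality (see Howard et al., 2020). Let $X_i$ be $\mathcal F_{i+1}$-measurable with values in a fixed interval of length one. For a stopping time $a$, $\delta>0$ and real $M$,

$$
\mathbb P\Big(\exists b\ge a:\ \sum_{i=a}^{b-1}\big(X_i-\mathbb E[X_i\mid\mathcal F_i]\big)\ge\delta(b-a)+M\ \Big|\ \mathcal F_a\Big)\le\exp(-8\delta M). \tag{7}
$$

### A.2 Crossings

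An *upcrossing* of $I=(u,v)$ is a pair of times $m<a<b$ with $q_a\le u$, $q_b\ge v$ and $q_i\in I$ for $a<i<b$. A *downcrossing* is defined symmetrically. The *duration* of a crossing is $b-a-1$, and its *load* is

$$
\lambda=|\{j:\ m<j\le a,\ L_j=1,\ \alpha_j\in I,\ q_j\notin I\}|.
$$

Later crossings of the same interval have loads at least as large.

**Lemma 1.** *Let $m<a<b$, and write $j\vee a=\max(j,a)$.*

*(i) We have*

$$
\Big|\sum_{i=a}^{b-1}\xi_i-\sum_{j\in\mathcal C_b}\big(\mathbf 1\{\alpha_j>q_{j\vee a}\}-\mathbf 1\{\alpha_j>q_b\}\big)\Big|<2. \tag{8}
$$

*(ii) If $q_b=\min_{a\le i\le b}q_i$, then*

$$
\sum_{i=a}^{b-1}\xi_i\le2-|\{j\in\mathcal C_{a+1}:q_b<\alpha_j\le q_a\}|.
$$

*If $q_b=\max_{a\le i\le b}q_i$, the sum is at least $|\{j\in\mathcal C_{a+1}:q_a<\alpha_j\le q_b\}|-2$. For $b=a+1$ these counts are at most 2, so one step of the threshold passes at most two scores.*

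*(iii) An upcrossing with load $\lambda$ has $\sum_{a<i<b}\xi_i\ge\lambda-3$. A downcrossing has $\sum_{a<i<b}\xi_i\le3-\lambda$.*

*Proof.* Splitting $\mathcal C_b$ at $a$ gives

$$
\sum_{j\in\mathcal C_b}(\mathbf 1\{\alpha_j>q_{j\vee a}\}-\varepsilon)=G_a+\sum_{i=a}^{b-1}\xi_i.
$$

Subtracting $G_b$ and using (6) proves (i). In (ii), all terms of the second sum in (8) have the same sign, and we keep those with $j\le a$. The one-step bound uses $|\xi_a|<1$. Part (iii) follows from (ii) by removing $\xi_a$. ∎

## Appendix B More Details on Validity under Selective Feedback

### B.1 A single epoch

For $k\ge1$ with $2^k>m$, *epoch $k$* consists of the times from $a_k=\max(2^{k-1},m)+1$ to $2^k+1$. Put

$$
\Delta_k'=2^{-k}\max_{a_k\le b\le2^k+1}\Big|\sum_{i=a_k}^{b-1}\xi_i\Big|\le1,
$$

and put $\Delta'_k=0$ if $2^k\le m$. Then

$$
\Delta_k\le2^{-k}+\sum_{l=1}^k2^{l-k}\Delta_l',\qquad\text{so}\qquad \sum_{k\le K}\Delta_k\le1+2\sum_{k\le K}\Delta'_k. \tag{9}
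$$

From now on we consider only $k$ with $2^k>m$. Set

$$
\delta_k=2^{-\lfloor k/4\rfloor},\qquad M_k=2^{k/2},\qquad H_k=2^{\,k+1+2^{k/4}}.
$$

The *cells* of epoch $k$ are the intervals $(i\delta_k,(i+1)\delta_k)\subseteq(0,1)$. Almost surely no score is an endpoint of a cell. Let $\Omega_k$ be the event that the following hold.

1. For all $m<a\le H_k$ and $b\ge a$, we have $\big|\sum_{i=a}^{b-1}(\xi_i-h(q_i))\big|\le\delta_k(b-a)+M_k$.
2. Each cell contains at most $3\delta_k2^k$ of $\alpha_1,\dots,\alpha_{2^k}$.
3. At most $3\delta_k2^k$ trials $j\in(m,2^k]$ have $\alpha_j$ and $q_j$ in the same cell.

By (5) and (7),

$$
\mathbb P(\Omega_k^c)\le2H_k\exp(-8\cdot2^{k/4})+(\delta_k^{-1}+1)\exp(-2\cdot2^{k/2}),
$$

so $\sum_k\mathbb P(\Omega_k^c)\le C$.

Call a cell *rising* if $h>\delta_k$ throughout it, *falling* if $h<-\delta_k$ throughout it, and *neutral* otherwise. On a neutral cell $|h|\le3\delta_k$. A rising or falling cell is *spent* if it has a crossing within epoch $k$ whose load exceeds $M_k+3$. Let $U_k$ be the union of the spent cells, leaving out the highest rising one and the lowest falling one. Write $|U_k|$ for its total length.

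**Lemma 2.** *On $\Omega_k$,*

$$
\Delta_k'\le3|U_k|+m2^{-k}+C2^{-k/4}, \tag{10}
$$

*and $U_k\cap U_l=\varnothing$ for $k<l\le k+2^{k/4}$.*

*Proof.* Apply (8) with $a=a_k$ and count the nonzero terms. At most $m$ have $j\le m$. Of the others, at most $9\delta_k2^k$ have $\alpha_j$ in the same cell as $q_j$, $q_a$ or $q_b$.

For each remaining term, $q_{j\vee a}$ and $q_b$ lie on opposite sides of the cell containing $\alpha_j$. This cell is crossed between times $j\vee a$ and $b$, and $j$ counts towards the load. The sets counted by successive loads are nested. Each cell therefore accounts for no more terms than its largest load in the epoch.

For a spent cell, this load is at most $3\delta_k2^k$. For any other rising or falling cell it is at most $M_k+3$. For a neutral cell, Lemma 1(iii) and condition 1 bound it by $4\delta_k\ell+M_k+3$, where $\ell$ is the duration of the crossing. Crossings of different cells occupy different trials, so these durations sum to at most $2^k$. Altogether,

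$$
2^k\Delta_k'\le2+m+13\delta_k2^k+(M_k+3)/\delta_k+3\cdot2^k(|U_k|+2\delta_k),
$$

which gives (10).

Let $(u,v)$ be the highest rising spent cell, if there is one. By Lemma 1(iii) and condition 1, any downcrossing of it completed by time $H_k$ has load at most $M_k+3$. The crossing that made it spent was therefore an upcrossing, and no downcrossing follows by time $H_k$. Thus $q_i>u$ for $2^k+1\le i\le H_k$.

Since $2^l+1\le H_k$, every cell crossed in epoch $l$ lies above $u$. The rising cells of $U_k$ lie below $u$. The falling cells are treated symmetrically. ∎

### B.2 Proof of Proposition 1

Let $k_0=1$ and $k_{r+1}=k_r+\lfloor2^{k_r/4}\rfloor+1$. By Lemma 2, the sets $U_k$ with $k_r\le k<k_{r+1}$ for which $\Omega_k$ holds are pairwise disjoint. Their lengths therefore sum to at most 1.

Once $k_r\ge24$, we have $k_{r+1}/8\ge2^{k_r/8}$. Hence $\log^*K+C$ of these blocks cover $\{1,\dots,K\}$. Sum (10), use $\sum_{2^k>m}m2^{-k}\le2$, and bound $\Delta_k'$ by 1 outside $\Omega_k$. This gives

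$$
\mathbb E\sum_{k\le K}\Delta'_k\le3\log^*K+C, \tag{11}
$$

and (9) completes the proof. ∎

### B.3 Permanent barriers

Lemma 2 shows that a barrier lasts for a long time. Under an auditing rule it is likely to last forever, because failed attempts to cross it add scores to it.

For $I=(u,v)$, define the sets of examples

$$
\begin{aligned}
\boldsymbol Z^-(I)&=\{z:\ \alpha\in I,\ w(z,\Gamma^t(x))>0\text{ for all }t\in(u,\alpha)\},\\
\boldsymbol Z^+(I)&=\{z:\ \alpha\in I,\ w(z,\Gamma^t(x))>0\text{ for all }t\in[\alpha,v)\}.
\end{aligned}
$$

As $t$ moves towards $\alpha$ within either $\{t<\alpha\}$ or $\{t\ge\alpha\}$, the only possible change in $\Gamma^t(x)$ is from a rejection to a singleton. Under an auditing rule, every example counted in a load of $I$ therefore belongs to $\boldsymbol Z^-(I)\cup\boldsymbol Z^+(I)$.

**Lemma 3.** *Consider an auditing rule. Suppose that $h>\delta$ on $I=(u,v)$, where $0<\delta\le1$. Let $t_0\in I$, $p>0$ and $B\ge4/\delta$. Suppose that at a stopping time $T>m$ we have $q_T\ge v$, and that one of the following holds.*

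*(−) The interval $(u,t_0)$ contains at least $B$ calibration scores, and $Q(\boldsymbol Z^-(I)\cap\{\alpha>t_0\})\ge p$.*

*(+) The interval $(t_0,v)$ contains at least $B$ calibration scores, and $Q(\boldsymbol Z^+(I)\cap\{\alpha<t_0\})\ge p$.*

*Then*

$$
\mathbb P(q_i\le u\text{ for some }i>T\mid\mathcal F_T)\le\frac{CB}{w_*p}\exp(-\delta B/2).
$$

*If instead $h<-\delta$ on $I$ and $q_T\le u$, the same bound holds for the probability of ever reaching $q_i\ge v$.*

*Proof.* In case (−), choose $t_0=v_0<v_1<\dots<v$ such that

$$
Q\big(\boldsymbol Z^-(I)\cap\{v_r<\alpha<v_{r+1}\}\big)=p2^{-r-1}.
$$

This is possible because $\alpha$ has no atoms. In case (+), put $v_r=v$ for all $r$. Set

$$
B_r=(r+1)B,\qquad p_r=w_*p2^{-r-1},\qquad N_r=\lceil2B_{r+1}/p_r\rceil.
$$

Divide the time after $T$ into stages $r=0,1,\dots$, where stage $r$ consists of $N_r$ attempts. An attempt begins when the threshold, having been at least $v$, first falls below $v_r$. It succeeds if the threshold reaches a value at most $u$ before returning to a value at least $v$. It fails at that return otherwise. The next stage starts when all $N_r$ attempts have failed.

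Call stage $r$ *protected* if $(u,v_r)$ contains at least $B_r$ calibration scores at its start. Stage 0 is protected.

Consider an attempt that begins at time $a$ in a protected stage. By the one-step bound of Lemma 1(ii), $q_a\in I$, and $(u,q_a)$ contains at least $B_r-3$ scores. If the attempt succeeds at time $b$, Lemma 1(ii) gives $\sum_{i=a}^{b-1}\xi_i\le5-B_r$, although $h(q_i)>\delta$ for $a\le i<b$. By (7), success has conditional probability at most $\exp(40-8\delta B_r)$.

Moreover, trial $a$ adds a score to $(u,v_{r+1})$ with conditional probability at least $p_r$. In case (−) this holds because $u<q_a<v_r$. In case (+) the one-step bound gives $t_0<q_a<v$, so each example in $\boldsymbol Z^+(I)\cap\{\alpha<t_0\}$ is labelled with probability at least $w_*$. By Chernoff's bound, a protected stage $r$ is followed by an unprotected one with probability at most

$$
\mathbb P(\mathrm{Bin}(N_r,p_r)<B_{r+1})\le\exp(-B_{r+1}/4).
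$$

Only finitely many stages are completed in finite time. The probability in the lemma is therefore at most

$$
\sum_{r\ge0}\big(N_r\exp(40-8\delta B_r)+\exp(-B_{r+1}/4)\big).
$$

The bound follows from $N_r\le6(r+2)2^rB/(w_*p)$ and $\delta B\ge4$. For negative drift, reverse the order of the line and exchange the roles of (−) and (+). ∎

### B.4 Proof of Proposition 2(a)

Let $k_*=\max(16,\lceil\log_2(1/w_*)\rceil)$ and fix $k\ge k_*$. Put $B=M_k/4$ and $p=2^{-k}M_k/16$, so that $B\ge4/\delta_k$.

For each cell $I$, define $W^-(I)$ as follows. If $Q(\boldsymbol Z^-(I))>p$, choose $t^-\in I$ such that $W^-(I)=\boldsymbol Z^-(I)\cap\{\alpha>t^-\}$ has probability $p$. Otherwise let $W^-(I)=\boldsymbol Z^-(I)$. Define $W^+(I)$ likewise, using $\{\alpha<t^+\}$.

Each of these sets has probability at most $p$. By Chernoff's bound, outside an event of probability $2\delta_k^{-1}\exp(-M_k/8)$, each contains at most $M_k/4$ of the first $2^k$ examples.

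For a rising cell $I$, let $T$ be the end of its first upcrossing with load greater than $M_k$. This is a stopping time. Suppose that $T\le2^k+1$ and that the bounds on the counts hold. For one of the two signs, more than $M_k/2$ examples of the load belong to $\boldsymbol Z^\pm(I)$. At least $B$ of them lie outside $W^\pm(I)$. Thus $t^\pm$ is defined, and hypothesis (±) of Lemma 3 holds at $T$ with $t_0=t^\pm$.

Since $1/w_*\le2^k$, the probability that this hypothesis holds at $T$ and $I$ is later downcrossed is at most $C4^k\exp(-2^{k/4}/8)$. Falling cells are symmetric.

Summing over cells, we obtain events $\Omega'_k\subseteq\Omega_k$ with $\sum_{k\ge k_*}\mathbb P((\Omega_k')^c)\le C$, on which no spent cell of epoch $k$ is ever crossed back. On $\Omega_k'$, the last part of the proof of Lemma 2 gives $U_k\cap U_l=\varnothing$ for all $l>k$. Hence

$$
\sum_{k\ge k_*}|U_k|\mathbf 1_{\Omega_k'}\le1,
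$$

and (10) gives $\mathbb E\sum_{k\ge k_*}\Delta'_k\le C$. Use (11) for $k<k_*$, and conclude by (9). ∎

### B.5 Proof of Proposition 2(b)

For a deferring rule,

$$
h(t)=(1-\varepsilon)\,\mathbb E\big[w(z,\varnothing)\mathbf 1\{\Gamma^t(x)=\varnothing\}\big]-\varepsilon\,\mathbb E\big[w(z,\boldsymbol Y)\mathbf 1\{\Gamma^t(x)=\boldsymbol Y\}\big]
$$

is nonincreasing. Fix $\delta>0$ and suppose that $\{h>2\delta\}=[0,v)$ is nonempty. We first show that the threshold never stays long in this interval.

Divide $(0,v)$ into $J$ open pieces of equal length $\eta\le\delta/10$, and put $M=n^{1/4}$. By (5), (7) and the Borel–Cantelli lemma, almost surely the following hold for all large $n$ and all $m<a\le b\le n$.

1. If $q_i<v$ for $a\le i<b$, then $\sum_{i=a}^{b-1}\xi_i\ge\delta(b-a)-M$.
2. For each piece, at most $5\eta(b-a)+M$ indices $j\in[a,b)$ have $\alpha_j$ in that piece or in the same piece as $q_j$.

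By the first property and Lemma 1(iii), a downcrossing of a piece completed by time $n$ has load at most $M+3$.

Let $\ell_r$ be the length of the longest run of consecutive trials in $(m,n]$ with $q_i<r\eta$. Thus $\ell_0=0$. For $r<J$, take a maximal run $a,\dots,b$ with $q_i<(r+1)\eta$. By (8),

$$
\delta(b-a)-M\le2+|\{j\in\mathcal C_b:q_{j\vee a}<\alpha_j\le q_b\}|.
$$

At most $m+2$ of these indices satisfy $j<a$. Indeed, either $a=m+1$, or $q_{a-1}>q_b$ and the one-step bound applies.

Apart from at most $5\eta(b-a)+M$ indices, each of those with $j\ge a$ has $\alpha_j$ in one of the lowest $r$ pieces and $q_j$ below that piece. Fix such a piece and take the last such index. It belongs to a maximal run below $r\eta$, which contains at most $\ell_r$ of the indices. If any of them precede this run, then the threshold entered the run from above and downcrossed the piece. All the earlier indices count towards that load, so there are at most $M+3$ of them.

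Since $5\eta\le\delta/2$, we obtain

$$
\ell_{r+1}\le1+\frac2\delta\big(4+m+2M+r(M+3+\ell_r)\big).
$$

By induction, $\ell_J=O(n^{1/4})$.

A spent cell of epoch $k$ has a crossing of duration greater than $2^{k/2}$, by Lemma 1(iii). Taking $n=2^k+1$, we see that for large $k$ no spent cell is contained in $\{h>2\delta\}$. By symmetry, none is contained in $\{h<-2\delta\}$. All but at most two spent cells thus lie in $\{0<|h|\le2\delta\}$.

The measure of this set tends to zero with $\delta$. Letting $\delta\to0$ along a sequence gives $|U_k|\to0$ almost surely. Since $\Omega_k$ holds for all large $k$ almost surely, (10) and (9) give $\Delta_k\to0$. ∎

### B.6 Proof of Proposition 5

Lemmas 1 and 3 do not use (5), so we work on the original scale. The functions $S$ and $h=w_SS(\sigma-\varepsilon)$ are continuous. For some $\delta>0$, there is a neighbourhood of $t_1$ on which $h>\delta$, $S>\delta$ and $\mathbb P(\alpha>t)>\varepsilon+\delta$.

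The two scores of an object differ, and $t_1$ is in the support of $\alpha$. Hence there is an interval $I=(u,v)$, with closure in this neighbourhood, such that with positive probability $\alpha\in I$ while the other score is outside $[u,v]$. Such examples lie in $\boldsymbol Z^-(I)\cup\boldsymbol Z^+(I)$. One of these sets therefore has probability $2p>0$. Choose $t_0\in I$ to divide this probability equally.

Except with probability exponentially small in $m$, the initial calibration set has at least $pm/2$ scores in each of $(u,t_0)$ and $(t_0,v)$, and more than $\varepsilon m+2$ scores above $v$. Then $q_{m+1}\ge v$ by (6). Apply Lemma 3 with $T=m+1$ and $B=pm/2$. Except with exponentially small probability, the threshold stays above $u$ forever.

The same argument gives an upper barrier near $t_2$. Between the barriers, $S$ is bounded away from zero. The martingale strong law gives $\liminf_n s_n/n>0$, and Proposition 4 applies. ∎

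## Appendix C More Details on the Lower Bound

### C.1 The construction

We work on the original scale. Let $I_j=(2j-2,2j-1)$ for $j=1,\dots,4$, and let $J_j=(2j-1,2j)$, $j=1,2,3$, be the gaps between these intervals.

Draw a type from Table 2 and a label from a fair coin. Draw the scores of the true label and the other label uniformly from the listed intervals. The object consists of the type and the pair $(A(x,0),A(x,1))$.

All calibration scores lie in $I_1\cup\dots\cup I_4$. We say that the threshold is in *zone $j$* if it lies in $I_j$, assigning $-\infty$ to zone 1 and $+\infty$ to zone 4.

| Type | Probability | True score | Other score | Labelled when $\Gamma$ is | Zones where labelled |
|---|---|---|---|---|---|
| a | $\varepsilon/5$ | $I_3$ | $J_2$ | empty | 1, 2 |
| b | $2(1-\varepsilon)/5$ | $I_1$ | $J_1$ | double | 2, 3, 4 |
| c | $(1-\varepsilon)/5$ | $I_2$ | $J_2$ | double | 3, 4 |
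| d | $2(1-\varepsilon)/5$ | $I_1$ | $J_3$ | double | 4 |
| e | $4\varepsilon/5$ | $I_4$ | $J_2$ | a singleton | 3, and 4 if $q_n<\alpha_n$ |

*Table 2: Types a–d follow a deferring rule, and type e follows an auditing rule.*

Put

$$
\Phi_n=|\{j\in\mathcal C_n:\alpha_j>4\}|-\varepsilon|\mathcal C_n|.
$$

A labelled trial is an error exactly when its score exceeds 4. Hence $\Phi_{n+1}-\Phi_n=\xi_n$ and $|R_n-\Phi_{n+1}|\le m$.

Let $B_n^-$ and $B_n^+$ count the calibration scores in $I_2$ and $I_3$, and put $\gamma=\varepsilon(1-\varepsilon)/5$. From (6) and Table 2 we obtain the following.

| Zone | Position | Drift |
|---|---|---|
| 1 | $\Phi_n<-B_n^-+2$ | $\gamma$ |
| 2 | $-B_n^--2<\Phi_n<2$ | $-\gamma$ |
| 3 | $-2<\Phi_n<B_n^++2$ | $\gamma$ |
| 4 | $\Phi_n>B_n^+-2$ | at most $-\gamma$ |

Nonzero steps of $\Phi$ have size in $[\gamma,1)$. An upward step has probability at least $\gamma$ in zones 1–3, and a downward step has probability at least $\gamma$ in zones 2–4.

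The count $B^-$ is frozen in zones 1 and 2, and $B^+$ is frozen in zones 3 and 4. Thus $\Phi$ moves in two wells, and only the well it does not occupy grows deeper.

At each trial, $B^-+B^+$ increases with probability at least $\gamma$. Almost surely, therefore, $\liminf_n|\mathcal C_n|/n\ge\gamma$ and

$$
\max(B_n^-,B_n^+)\ge\gamma n/3\quad\text{for all large }n. \tag{12}
$$

### C.2 Proof of Proposition 3

Let $n$ be large in terms of $m$ and $\varepsilon$, and let $T$ be the first time from $n$ onwards at which $|\Phi|\le2$.

*Return to the centre.* Suppose that $\Phi_n>2$. The case $\Phi_n<-2$ is symmetric. Until $T$, the threshold is in zone 3 or 4, so $B^+\le n$ is frozen. The drift is then at most $-\gamma$ whenever $\Phi\ge n+2$. Also $\Phi_n\le n$.

From any position in $(2,n+2)$, consecutive downward steps reach the centre within $\rho=\lceil n/\gamma\rceil$ trials, with probability at least $\gamma^\rho$. If the centre is not reached in these trials, then $\Phi<n+2+\rho$. By optional stopping, it is below $n+2$ again after at most $(\rho+1)/\gamma$ further trials in expectation. Repeating this gives

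$$
\mathbb E[T-n\mid\mathcal F_n]\le\gamma^{-\rho}\big(\rho+(\rho+1)/\gamma\big).
$$

By Markov's inequality, there is $\kappa=\kappa(\varepsilon)\ge1$ such that $\mathbb P(T\le\exp(\kappa n)\mid\mathcal F_n)\ge1/2$.

*Descent into the deeper well.* Suppose that $B_T^+\ge\gamma T/3$. The case of $B^-_T$ is symmetric. Put $M=1/\gamma$ and $\rho'=\lceil(M+4)/\gamma\rceil$. Since $n$ is large, zone 4 cannot be entered within $\rho'$ trials. With probability at least $\gamma^{\rho'}$, all these trials are upward steps, after which $\Phi\ge M+2$.

By (7) with $\delta=\gamma/2$, with conditional probability at least $1/2$ the sum of $\xi_i-h(q_i)$ over the next $\ell$ trials exceeds $-\gamma\ell/2-M$ for every $\ell$. While $2\le\Phi\le\gamma T/3-2$, the threshold is in zone 3, where the drift is $\gamma$. By induction, $\Phi\ge2+\gamma\ell/2$ after $\ell$ of these trials, up to the time when it first exceeds $\gamma T/3-2$.

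That time is at most $T+\rho'+\lceil2T/3\rceil\le2T$. Consequently,

$$
\max_{i<2T}|R_i|\ge\gamma T/3-2-m\ge\gamma T/4. \tag{13}
$$

For $k=\lceil\log_2(2T)\rceil$, (13) implies $\Delta_k\ge\gamma/16$.

*Repetition.* Choose $n_0$ large and let $n_{r+1}=\lceil4\exp(\kappa n_r)\rceil$. Define $T$ from $n=n_r$. Let $E_r$ be the event that $T\le\exp(\kappa n_r)$ and that either (13) holds or $\max(B_T^-,B_T^+)<\gamma T/3$. Then $E_r\in\mathcal F_{n_{r+1}}$ and

$$
\mathbb P(E_r\mid\mathcal F_{n_r})\ge\gamma^{\rho'}/4.
$$

By the martingale strong law, the indices $r$ for which $E_r$ occurs have lower density at least $\gamma^{\rho'}/4$, almost surely. By (12), all but finitely many of them satisfy (13). Each such $r$ gives an index $k$ with $\Delta_k\ge\gamma/16$ and $n_r<2^k<n_{r+1}$, so these indices are distinct.

Finally, the number of $r$ with $n_{r+1}\le2^K$ is $\log^*K+O(1)$. The proposition follows with $c=\min(\gamma/16,\gamma^{\rho'}/4)$. ∎
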